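# Sharp Sample Complexity of Offline Reinforcement Learning with $Q^\star$-Approximation and Partial Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much offline data is needed when a small function class contains $Q^\star$ and is Bellman complete, but only the optimal policy is covered. For $S$ states, horizon $H$ and value gap $\Delta$, Liu, Snyder and Wei (2026) proved that an $\epsilon$-optimal policy requires $\Omega(\epsilon^{-1}\min\{\sqrt S,\Delta^{-2}\})$ transitions. For trajectories, their minimum also contains $2^H$. We strengthen both bounds and prove matching upper bounds. For fixed $H\ge3$, bounded class size, coverage $C$ and $S\ge\epsilon^{-2}$, the minimax sample complexity is $\Theta(\frac C\epsilon\min\{\Psi,\Delta^{-2}\})$. If the data distribution is unknown, then $\Psi=S/\log S$, even for complete trajectories of length three. If it is known, then $\Psi=S^{1-1/(H-1)}$ for transitions, and $\Psi=\min\{S^{1-1/(H-1)},(C/\epsilon)^{H-2}\}$ for trajectories.

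## 1 Introduction

Offline reinforcement learning (RL) uses function approximation so that the amount of data need not grow with the state space. Realizability of $Q^\star$ and Bellman completeness achieve this when the data cover every policy [CJ19]. Liu, Snyder and Wei [LSW26, Theorem 1] showed that they fail when only the optimal policy is covered. With four functions and constant coverage, a learner needs

$$
\Omega\Big(\frac1\epsilon\min\Big\{\sqrt S,\frac1{\Delta^2}\Big\}\Big)\ \text{transitions},\quad\text{or}\quad
\Omega\Big(\frac1{\epsilon\,\mathrm{poly}(H)}\min\Big\{2^H,\sqrt S,\frac1{\Delta^2}\Big\}\Big)\ \text{trajectories}.\tag{1}
$$

These bounds leave the size of the obstruction open. They allow the function class to save a factor $\sqrt S$ over tabular learning. They allow trajectories to remove all dependence on $S$ and $\Delta$ at short horizons. They also differ by a factor $1/\epsilon$ from the gap-dependent upper bound in the same paper.

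We settle these three questions by determining the joint dependence of the sample complexity on the number of states, the coverage, the accuracy and the gap. Appendix A discusses further related work.

## 2 Results Overview

Let $n^\star$ be the minimax sample complexity for function classes of size at most $K$, as defined in Section 3. Let $\mu$ denote the data distribution.

**Theorem 1.** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $H\ge3$, $K\ge4$, $C\ge4$, $0<\Delta\le\frac14$, $0<\epsilon\le\epsilon_0$ and $S\ge\max\{4H,\epsilon^{-2}\}$. Up to factors depending only on $H$ and $K$,*

$$
n^\star\asymp\frac C\epsilon\min\Big\{\Psi,\frac1{\Delta^2}\Big\},
$$

*where $\Psi$ is given by the following table.*

| | Transitions | Trajectories |
|---|---|---|
| $\mu$ unknown | $S/\log S$ | $S/\log S$ |
| $\mu$ known | $S^{1-\frac1{H-1}}$ | $\min\{S^{1-\frac1{H-1}},\,(C/\epsilon)^{H-2}\}$ |

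**Lower bounds (Section 4).** In our instances, every Bellman backup of the class equals $Q^\star$. The learner's difficulty is to find out which of two almost equally valuable actions keeps it inside the support of the data. We hide this information by moment matching when $\mu$ is unknown, and in a sparse random graph when $\mu$ is known.

**Upper bounds (Sections 5 and 6).** State-by-state pessimism attains the term $C/(\epsilon\Delta^2)$. The terms $C\Psi/\epsilon$ come from lower confidence bounds on policy values. These must be accurate for covered policies and remain valid for uncovered ones, although most states may never be observed.

### 2.1 Comparison with prior work

**Unknown data distribution.** This is the learning model of [LSW26]. We raise $\sqrt S$ to $S/\log S$, remove $2^H$ from the minimum, and obtain the dependence on $C$. At constant accuracy and small gap, the function class therefore saves only logarithmic factors in $S$ over tabular learning.

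**Known data distribution.** The hard family of [LSW26] has a single $\mu$, so (1) holds in this easier model too. Here their transition bound is optimal at $H=3$, and we raise its exponent of $S$ for every $H\ge4$. For trajectories, we replace $2^H/\epsilon$ by a bound of order $(C/(80\epsilon))^{H-1}$. With unrestricted $S$ and $\Delta$, the optimal error at fixed horizon is thus of order $Cn^{-1/(H-1)}$.

**Value gap.** Theorems 2 and 3 and Lemma 6 of [LSW26] give $\mathrm{poly}(H)\,C\log K/(\epsilon^2\Delta^2)$ samples. For bounded $K$, we improve this by a factor $1/\epsilon$, which is optimal.

## 3 Notation and Setting

**Markov decision processes.** The state space $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$ is layered and has at most $S$ states, and $H\ge3$. Each state has a finite action set. Rewards lie in $[0,1]$ and have mean $R(s,a)$. The transition kernel is $P$.

The first state is drawn from a known distribution $\rho$. This includes the single initial state of [LSW26]. Conversely, our instances fit their convention after adding one initial layer with no choice of action, as their own hard instance does.

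We write $J(\pi)$ for the value of $\pi$ and $d^\pi$ for its occupancy measure, which has mass one on each layer. For a state-action function $f$, let $f(s)=\max_af(s,a)$, with value zero after layer $H$. Let $\pi_f$ be a deterministic greedy policy, and let $\mathcal Tf(s,a)=R(s,a)+\mathbb E[f(s')\mid s,a]$.

**Offline data.** *Transition data* are $n$ i.i.d. tuples $(s,a,r,s')$ with $(s,a)\sim\mu$. *Trajectory data* are $n$ i.i.d. episodes of a Markov policy $\pi_b$, and then $\mu=d^{\pi_b}/H$. A uniformly chosen step of an episode is a transition sample, so trajectories are at least as informative as transitions. Knowing $\mu$ determines $\pi_b$ on all visited states. The coverage of $\pi$ is

$$C^\pi=\max_{s,a}\frac{d^\pi(s,a)}{H\mu(s,a)},\qquad 0/0=0.$$

**Assumption 1.** The learner is given classes $\mathcal F$ and $\mathcal G$, each of at most $K$ functions with values in $[0,H]$, and the following hold.

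- *Realizability and completeness:* $Q^\star\in\mathcal F$ and $\mathcal T\mathcal F\subseteq\mathcal G$.
- *Value gap:* $V^\star(s)-Q^\star(s,a)\ge\Delta>0$ whenever $a\ne\pi^\star(s)$.
- *Partial coverage:* $C^{\pi^\star}\le C$.

A learner *succeeds* on an instance if its output satisfies $J(\pi^\star)-J(\hat\pi)\le\epsilon$ with probability at least $7/8$. It may know $C,\Delta,\epsilon$, and $\hat\pi$ may be randomized and history dependent. We define $n^\star$ as the least $n$ for which some learner succeeds on every instance satisfying Assumption 1. By Markov's inequality, our lower bounds also apply to expected suboptimality $\epsilon/8$.

## 4 Information-Theoretic Lower Bounds

Both families below satisfy Assumption 1 with one fixed class $\mathcal F=\mathcal G$ of four functions and at most three actions per state. Their gap is exactly $\Delta$, which can be any number in $(0,\frac14]$.

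**Theorem 2 (Unknown data distribution).** *There are absolute constants $c,\epsilon_1,S_0>0$ such that, for $H\ge3$, $C\ge4$, $\epsilon\le\epsilon_1$ and $S\ge\max\{S_0,4H\}$, there is a family on which no learner succeeds uniformly from*

$$n\le c\,\frac C\epsilon\min\Big\{\frac S{\log S},\frac1{\Delta^2}\Big\}$$

*trajectories. In this family, even the likelihood ratio of entire trajectories under $\pi^\star$ and $\pi_b$ is at most $C$.*

*Proof sketch.* Two initial actions lead to two large groups of states. In the good group, $\pi_b$ plays the optimal action with probability at least $1/2$ everywhere. In the bad group, it never does so on a constant fraction of the states. There the optimal action leads to a gamble about which the data say nothing. We choose the visitation and action probabilities so that the observed counts in the two groups are Poisson mixtures with $\Theta(\log S)$ matching moments. Separating the groups then takes $\Omega(S/\log S)$ visits, and only an $O(\epsilon/C)$ fraction of the episodes visit them. The full proof is in Appendix B.2.

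**Theorem 3 (Known data distribution).** *For $H\ge3$, $C\ge2$, $\epsilon\le\frac1{80}$ and $S\ge4H$, there is a family with a single $\pi_b$ and a single $\mu$ on which no learner succeeds uniformly from*

$$n\le\frac C{4000\,\epsilon}\min\Big\{\Big(\frac S{8H}\Big)^{1-\frac1{H-1}},\ \frac1{\Delta^2},\ \Big(\frac C{80\epsilon}\Big)^{H-2}\Big\}$$

*trajectories. For transition data, the third term can be deleted.*

*Proof sketch.* Intermediate states carry hidden colors, which the optimal action preserves. The optimal policy enters these states with probability $O(\epsilon)$, while $\pi_b$ enters them with constant probability. Coverage therefore holds even if $\pi_b$ preserves the color with probability only $O(\epsilon/C)$ at every step. Each color-preserving sample is an edge of a random graph. The observed transitions say nothing about the correct first action until this graph connects the first layer to the last. The full proof is in Appendix B.3.

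## 5 Making Decisions from a Confidence Set

We use the standard confidence set, as in [LSW26, Lemma 6]. Let $\mathcal L(g,f)$ be the average of $(g(s,a)-r-f(s'))^2$ over $n$ transitions. For a large absolute constant $c_0$, put

$$\epsilon_{\rm stat}=\frac{c_0H^2\log(2K)}n,\qquad
\mathcal F_{\rm conf}=\Big\{f\in\mathcal F:\ \mathcal L(f,f)-\min_{g\in\mathcal G}\mathcal L(g,f)\le\epsilon_{\rm stat}\Big\}.$$

**Lemma 4.** *With probability at least $15/16$, we have $Q^\star\in\mathcal F_{\rm conf}$ and $\mathbb E_\mu(f-\mathcal Tf)^2\le4\epsilon_{\rm stat}$ for all $f\in\mathcal F_{\rm conf}$.*

### 5.1 State-by-state pessimism

The following rule uses no knowledge of $\mu$, $C$ or $\Delta$.

**Theorem 5 (Value gap).** *Let $\hat\pi(s)\in\arg\max_a\min_{f\in\mathcal F_{\rm conf}}f(s,a)$. With probability at least $15/16$,*

$$J(\pi^\star)-J(\hat\pi)=O\Big(\frac{H^6CK\log(2K)}{n\Delta^2}\Big).$$

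### 5.2 Certifying greedy policies

When the gap is small, we compare the greedy policies directly. For a deterministic policy $\pi$ and a function $g:\mathcal S_H\to[0,1]$, let

$$J_g(\pi)=\mathbb E^\pi[r_1+\dots+r_{H-1}+g(s_H)].$$

**Definition 1.** An *$\epsilon$-certificate of size $n_0$* is a procedure that maps $(\pi,g)$ and $n_0$ samples to a number $L$ with two properties.

- *Validity:* $\mathbb P(L\le J_g(\pi))\ge3/4$ for every $\pi$.
- *Accuracy:* $\mathbb P(L\ge J_g(\pi)-\epsilon)\ge3/4$ if $C^\pi\le C$.

**Theorem 6.** *If there is an $(\epsilon/2)$-certificate of size $n_0$, then*

$$n^\star=O\big((n_0+H^3C/\epsilon^2)\log(2K)\big).$$

The confidence set supplies the last reward, so a certificate needs data from only $H-1$ steps. This saving is what makes the exponents match Theorem 3. Appendix C contains the proofs for this section.

## 6 Bounding the Certificate Size

Let $\epsilon\le1$. Appendix D proves the following three lemmas.

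**Lemma 7 (Trajectories, known $\pi_b$).** *There is an $\epsilon$-certificate of size $\lceil(5HC/\epsilon)^{H-1}\rceil$.*

**Lemma 8 (Transitions, known $\mu$).** *There is an $\epsilon$-certificate of size*

$$O\Big(\frac{H^4C\,S^{1-1/(H-1)}}\epsilon+\frac{H^6C}{\epsilon^2}\Big).$$

**Lemma 9 (Transitions, unknown $\mu$).** *There is an $\epsilon$-certificate of size*

$$O\Big(\frac{H^3CS}{\epsilon\log S}\Big)+e^{O(H)}\frac{CS^{1/3}}{\epsilon^2}.$$

*Proof of Theorem 1.* Take $\epsilon_0=\min\{\epsilon_1,1/80,S_0^{-1/2}\}$. Theorems 2 and 3 give the lower bounds. Theorem 5 gives the upper bound $C/(\epsilon\Delta^2)$. Theorem 6 and Lemmas 7–9 give the upper bounds $C\Psi/\epsilon$. Their remaining terms are absorbed because

$$\epsilon^{-1}\le\sqrt S\le S^{1-1/(H-1)},\qquad \epsilon^{-1}\le(C/\epsilon)^{H-2},\qquad S^{1/3}/\epsilon\le S^{5/6}=O(S/\log S).$$

The learner runs the applicable method with the smallest bound. ∎

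## References

- [Cat12] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.
- [CJ19] J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. ICML, 2019.
- [CJ22] J. Chen and N. Jiang. Offline reinforcement learning under value and density-ratio realizability: the power of gaps. UAI, 2022.
- [FKSX22] D. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. COLT, 2022.
- [GM24] N. Golowich and A. Moitra. The role of inherent Bellman error in offline reinforcement learning with linear function approximation. RLC, 2024.
- [HJQ26] Y. Hao, G. Jiang and S. Qiu. Fast rates for offline Q-learning with KL regularization. arXiv:2610.18839.
- [Hor26] *Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation.* arXiv:2612.22753.
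- [JRSW24] Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091.
- [JYW21] Y. Jin, Z. Yang and Z. Wang. Is pessimism provably efficient for offline RL? ICML, 2021.
- [KV18] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
- [LSW26] H. Liu, B. Snyder and C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.
- [MZJW21] C. Ma, B. Zhu, J. Jiao and M. Wainwright. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.
- [RZM+21] P. Rashidinejad, B. Zhu, C. Ma, J. Jiao and S. Russell. Bridging offline reinforcement learning and imitation learning: a tale of pessimism. NeurIPS, 2021.
- [SAAC24] O. Sakhi, I. Aouali, P. Alquier and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. arXiv:2405.14335.
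- [VV11] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log n$-sample estimator for entropy and support size, shown optimal via new CLTs. STOC, 2011.
- [WCD22] X. Wang, Q. Cui and S. Du. On gap-dependent bounds for offline reinforcement learning. NeurIPS, 2022.
- [WY19] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
- [XCJ+21] T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.
- [YW20] M. Yin and Y.-X. Wang. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. arXiv:2001.10742.

# Appendices

## A Related Work

**Offline RL theory.** Under partial coverage, tabular learning costs a number of samples linear in $S$, up to logarithms [RZM+21]. Bounds independent of $S$ are known under completeness for each candidate policy [XCJ+21], linear completeness [GM24], a value gap [CJ22, LSW26], or regularization [LSW26]. Recent work obtains fast rates for KL-regularized objectives [HJQ26] and sharper horizon dependence under all-policy coverage [Hor26]. To our knowledge, (1) was the strongest lower bound under Assumption 1.

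**Sources of the lower-bound techniques.** Hidden partitions of a large state space appear in [FKSX22], and the action that resamples a hidden state comes from [JRSW24]. From [LSW26] we take the unobserved final gamble, the rarely reached decision state, and the two-color chain. Our additions are the state-dependent behavior policy in Theorem 2, and the off-policy inflow and connectivity analysis in Theorem 3. The $S/\log S$ phenomenon and the moment-matching method come from support-size estimation [VV11, WY19]. They were applied to bandit policy evaluation in [MZJW21], which also separates known from unknown behavior policies.

**Sources of the upper-bound techniques.** Pointwise pessimism and its gap-dependent analysis are established in tabular and linear models [JYW21, WCD22]. Lemma 7 uses the estimator and validity argument of [SAAC24], which are related to [Cat12]. Lemmas 8 and 9 modify the forward recursion of marginalized importance sampling [YW20]. The count-dependent correction in Lemma 9 follows [WY19], with a squared Laguerre polynomial to make the bias one-sided. Unbiased estimators built from chains of samples also give sublinear sample sizes in [KV18].

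## B Proofs in Section 4

### B.1 Rewards, function set, and reduction to testing

Both families have $\mathcal S_1=\{x,z_1\}$ with $\rho(x)=p$, and $\mathcal S_H=\{y,z_H\}$. We identify the signs $\pm$ with $\pm1$. Rewards are independent of next states and depend on two signs $\theta,\eta$.

- State $x$ has actions $+,-,0$. Action $\theta$ pays $\mathsf{Ber}(\frac12+\Delta)$, action $-\theta$ pays $\mathsf{Ber}(\frac12)$, and action $0$ pays zero.
- State $y$ has actions $+,-,0$. Action $\eta$ pays one and the others pay zero.
- Every other state has actions $1$ and $0$, which pay one and zero respectively.

Let $\mathcal F=\mathcal G$ consist of the four functions

$$f_{\theta,\eta}(s,a)=R_{\theta,\eta}(s,a)+H-h,\qquad s\in\mathcal S_h.$$

Every $f\in\mathcal F$ has $f(s)=H-h+1$ on each layer $h\ge2$. So for any transition kernel, $\mathcal Tf=f_{\theta,\eta}=Q^\star$. Realizability and completeness follow, and the gap is $\Delta$.

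**Lemma 10.** *Draw $\theta,\eta$ independently and uniformly. Given $\theta$, draw $(P,\pi_b)$ independently of $\eta$, with $\pi_b(0\mid y)=1$. Let $\mathbb P_\pm$ be the law of the learner's input given $\theta=\pm$. Suppose that:*

1. *with prior probability at least $0.9$, playing $-\theta$ at $x$ and then action $1$ reaches $y$ with probability at least $\kappa$;*
2. *$D_{\rm TV}(\mathbb P_+,\mathbb P_-)\le0.2$;*
3. *$p=5\epsilon/\kappa$.*

*Then every learner fails to succeed on some instance.*

*Proof.* Fix $(\theta,P)$ in the event of condition 1, and fix a policy $\pi$. Its suboptimality is

$$\mathbb E^\pi\sum_h\big(V^\star(s_h)-Q^\star(s_h,a_h)\big).$$

The law of its states and actions does not depend on $\eta$. Action $0$ costs at least $1/2$ everywhere. Averaged over $\eta$, every action at $y$ also costs at least $1/2$.

After playing $-\theta$, the policy agrees with the all-$1$ policy until it first plays $0$. With probability at least $\kappa$, it therefore plays $0$ or reaches $y$. Its $\eta$-averaged suboptimality is thus at least $p\kappa(1-\pi(\theta\mid x))/2$.

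The events $\{\hat\pi(+\mid x)>\frac12\}$ and $\{\hat\pi(-\mid x)>\frac12\}$ are disjoint. By condition 2, $\hat\pi(\theta\mid x)\le\frac12$ with probability at least $0.4$. So with probability at least $0.3$, the $\eta$-averaged suboptimality is at least $p\kappa/4>\epsilon$.

Finally, $\eta$ is independent of $(\theta,P,\hat\pi)$, and at least one of its two values gives a suboptimality no smaller than the average. The overall failure probability is at least $0.15>1/8$. ∎

### B.2 Proof of Theorem 2

**Lemma 11.** *There is an absolute constant $B\ge1$ with the following property. For every integer $k\ge2$, there are finitely supported distributions $\nu_1$ on $[1,k^2]$ and $\nu_0$ on $[0,k^2]$ such that, with $\beta=1/(20k)$,*

$$\nu_0(\{0\})\ge\frac1B,\qquad\mathbb E_{\nu_0}[1+t]\le B,\qquad
D_{\rm TV}\big(\mathbb E_{\nu_0}\mathsf{Poi}(\beta t),\ \mathbb E_{\nu_1}\mathsf{Poi}(\beta t)\big)\le3^{-k}.$$

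*Proof.* Let $T=\{0,1,4,\dots,k^2\}\cup\{2,3\}$ and $\Pi(u)=\prod_{t\in T}(u-t)$. Put $\alpha_t=\Pi'(0)/\Pi'(t)$, so that $\alpha_0=1$. Since $|T|=k+3$, Lagrange interpolation gives

$$\sum_{t\in T}\alpha_tt^l=0,\qquad 0\le l\le k+1.\tag{2}$$

For $1\le j\le k$, we have $\prod_{0\le i\le k,\,i\ne j}|j^2-i^2|=(k-j)!(k+j)!/2$. Hence

$$|\alpha_{j^2}|=\frac6{(j^2-2)(j^2-3)}\cdot\frac{2(k!)^2}{(k-j)!(k+j)!}\le\frac{12}{(j^2-2)(j^2-3)}.$$

So $\sum_{t\ne2,3}|\alpha_t|(1+t)$ is bounded independently of $k$. Applying (2) to the polynomials $t-3$ and $t-2$ bounds each of $|\alpha_2|,|\alpha_3|$ by three times this sum. Thus $\sum_t|\alpha_t|(1+t)\le B$ for an absolute constant $B$.

The positive and negative parts of $\alpha$ have the same mass, which lies in $[1,B]$. Normalize them to obtain $\nu_0$ and $\nu_1$ respectively. The first two claims follow.

By (2), the two distributions have equal moments up to order $k$. Their $l$-th moments always differ by at most $k^{2l}$. Expanding $e^{-\beta t}$ in the Poisson probabilities bounds the $\ell_1$ distance of the mixtures by

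$$\sum_{i+j>k}\frac{(\beta k^2)^{i+j}}{i!\,j!}=\sum_{l>k}\frac{(k/10)^l}{l!}\le\sum_{l>k}(e/10)^l\le3^{-k}.\qquad∎$$

**MDP construction.** Let $m=\lfloor S/4\rfloor$ and $k=\lceil2\log m\rceil$, and take $S_0$ sufficiently large. Layer 2 consists of $z_2$ and two groups $W_+,W_-$ of $m$ states each. Each layer $h\ge3$ is $\{y_h,z_h\}$, with $y_H=y$. There are $2m+2H-1\le S$ states.

Given $\theta$, independently draw $t_w\sim\nu_1$ for $w\in W_\theta$ and $t_w\sim\nu_0$ for $w\in W_{-\theta}$. Put $Z_a=\sum_{w\in W_a}(1+t_w)$. The transitions are as follows.

- Action $a\in\{+,-\}$ at $x$ leads to $w\in W_a$ with probability $(1+t_w)/Z_a$. Action $0$ leads to $z_2$.
- Action $1$ at a state $w$ with $t_w=0$ leads to $y_3$. All other transitions from $W_+\cup W_-$ lead to $z_3$.
- Under either action, $z_h$ leads to $z_{h+1}$ and $y_h$ leads to $y_{h+1}$.

By Chernoff's and Markov's inequalities, with probability at least $0.95-e^{-m/(8B)}\ge0.9$, the group $W_{-\theta}$ contains at least $m/(2B)$ states with $t_w=0$ and has $Z_{-\theta}\le20Bm$. Condition 1 of Lemma 10 therefore holds with $\kappa=1/(40B^2)$. Set $p=5\epsilon/\kappa$ and $\epsilon_1=\kappa/5$.

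**Dataset construction.** Let

$$\pi_b(+\mid x)=\pi_b(-\mid x)=\frac2C,\qquad\pi_b(1\mid w)=\frac{t_w}{1+t_w}.$$

The behavior policy plays $0$ at $y$ and $1$ at all remaining states. Since $t_w\ge1$ on $W_\theta$, every trajectory of $\pi^\star$ has likelihood ratio at most $(C/2)\cdot2=C$. In particular, $C^{\pi^\star}\le C$.

**Lower bound proof.** Put $N=\min\{\beta m/2,\ \Delta^{-2}/500\}$ and suppose $n\le CN/(400p)$. This threshold has the order stated in the theorem. It remains to verify condition 2 of Lemma 10.

Call an episode *active* if it plays some $a\in\{+,-\}$ at $x$. Such an episode is determined by $a$, its first reward, and its *mark* $(s_2,a_2)$. For $w\in W_a$, the marks $(w,1)$ and $(w,0)$ have probabilities $t_w/Z_a$ and $1/Z_a$. Every other episode is determined by its first state and action.

Generate the data from two infinite i.i.d. lists for each $a$, one of rewards and one of marks, used in order. Independently draw $M_a\sim\mathsf{Poi}(\beta Z_a)$. Let $\mathcal O$ contain all first states and actions and, for each $a$, the first $\lfloor N\rfloor$ rewards and first $M_a$ marks.

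The dataset equals a fixed function of $\mathcal O$ unless more than $N$ episodes are active or some $M_a<N$. Since $Z_a\ge m$, Markov's and Chebyshev's inequalities bound the probability of this exception by

$$\frac{4np}{CN}+\frac8{\beta m}\le0.02.$$

Given $\theta$, the observation $\mathcal O$ has three independent parts.

- The first states and actions have a law that does not depend on $\theta$.
- The two laws of the rewards have KL divergence at most $10N\Delta^2$. By Pinsker's inequality, their distance is at most $0.1$.
- Given all $t_w$, the counts of the marks $(w,1)$ and $(w,0)$ are independent $\mathsf{Poi}(\beta t_w)$ and $\mathsf{Poi}(\beta)$ variables. Given the counts, each list is in uniformly random order. By Lemma 11, the two laws of the marks have distance at most $2m\,3^{-k}\le2/m$.

Hence $D_{\rm TV}(\mathbb P_+,\mathbb P_-)\le2(0.02)+0.1+2/m\le0.2$, and Lemma 10 applies. ∎

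### B.3 Proof of Theorem 3

**MDP construction.** Put

$$m=\lfloor S/(4H)\rfloor\ge S/(8H),\qquad p=5\epsilon,\qquad q=4p/C\le1/8.$$

For $2\le h<H$, layer $h$ consists of $z_h$ and $W_h=\{(h,i,b):i\in[m],\ b=\pm\}$. Identify $z_H=(H,1,+)$ and $y=(H,1,-)$, and let $W_H=\{z_H,y\}$. There are $4+(H-2)(2m+1)\le S$ states.

Draw independent uniform signs $\sigma_{h,i}$ for $2\le h<H$, and set $\sigma_{H,1}=+$. The *color* of $(h,i,b)$ is $b\sigma_{h,i}$. Exactly half of each $W_h$ has each color. Transitions from layer $h<H$ are as follows.

- Action $a\in\{+,-\}$ at $x$ leads to a uniform state of color $a\theta$ in $W_2$.
- Action $1$ in $W_h$ leads to a uniform state of the same color in $W_{h+1}$.
- Action $1$ at $z_h$ leads to $z_{h+1}$.
- Action $0$ at any state leads to a uniform state of $W_{h+1}$.

Condition 1 of Lemma 10 holds with $\kappa=1$.

**Dataset construction.** Let $\pi_b(+\mid x)=\pi_b(-\mid x)=1/C$ and $\pi_b(1\mid z_1)=1/2$. On $W_2,\dots,W_{H-1}$, let $\pi_b(1\mid w)=q$. The behavior policy plays $1$ at $z_2,\dots,z_H$ and $0$ at $y$.

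For $2\le h<H$, induction gives $d^{\pi_b}(w)=(1+p)/(4m)$ on $W_h$ and $d^{\pi_b}(z_h)=(1-p)/2$. Also $d^{\pi_b}(z_H)=(3-p)/4$. Thus $\mu$ is the same in all instances.

The optimal policy puts mass $p/m$ on each intermediate state of color $+$, and never visits color $-$. The ratio $d^{\pi^\star}(s,a)/d^{\pi_b}(s,a)$ is therefore at most $C$ at $x$, at most $4p/q=C$ on the intermediate sets $W_h$, and at most $2$ at each $z_h$. Hence $C^{\pi^\star}\le C$.

**Lower bound proof.** The assumed bound on $n$ implies

$$nq\le\frac1{200}\min\big\{m^{\frac{H-2}{H-1}},\ \Delta^{-2},\ (4q)^{-(H-2)}\big\},\tag{3}$$

where the last term is present only for trajectories.

*Step 1: equalize the rewards.* Let $\mathbb P'_\pm$ be the data laws when both signed actions at $x$ pay $\mathsf{Ber}(\frac12)$. A sample contains $(x,\theta)$ with probability at most $q/4$. Moreover, $\mathrm{KL}(\mathsf{Ber}(\frac12+\Delta)\|\mathsf{Ber}(\frac12))\le4\Delta^2$. Applying Pinsker's inequality for each $\sigma$ and averaging gives

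$$D_{\rm TV}(\mathbb P_\pm,\mathbb P'_\pm)\le\sqrt{nq\Delta^2/2}\le0.05.$$

*Step 2: reduce to connectivity.* Form a graph on the pairs $(h,i)$, adding a vertex $(1,1)$ with $\sigma_{1,1}=\theta$. An observed action-$1$ transition from $(h,i,b)$ to $(h+1,i',b')$ contributes an edge and imposes the constraint $\sigma_{h,i}\sigma_{h+1,i'}=bb'$. A signed action $a$ at $x$ does the same, with $(h,i,b)=(1,1,a)$.

After Step 1, the likelihood of a dataset is the indicator of these constraints times a factor independent of all signs. Suppose $(1,1)$ and $(H,1)$ are disconnected. Flipping every sign in the component of $(1,1)$ is then a bijection between the consistent assignments with $\theta=+$ and those with $\theta=-$. Such a dataset is equally likely under $\mathbb P'_+$ and $\mathbb P'_-$. Consequently,

$$D_{\rm TV}(\mathbb P'_+,\mathbb P'_-)\le\max_\pm\mathbb P'_\pm\big((1,1)\text{ is connected to }(H,1)\big).$$

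*Step 3: count paths.* In every instance, the graph can be coupled to be a subgraph of the following one. There is a slot $(j,h)$ for each $j\in[n]$ and $h<H$. Each slot independently holds an edge between layers $h$ and $h+1$ with probability $q$. Endpoints in intermediate layers are independent uniform variables on $[m]$, with one exception: for trajectories, slots $(j,h-1)$ and $(j,h)$ share their layer-$h$ endpoint. For transitions, this coupling pads the dataset to $n$ samples per layer.

Let $\chi=1$ for trajectories and $\chi=0$ for transitions. A simple path from $(1,1)$ to $(H,1)$ uses $l\ge H-1$ distinct slots and follows one of at most $2^{l-1}$ sequences of layers.

At each interior vertex, two endpoint variables must agree. Different interior vertices involve disjoint variables, since the path is simple. Given the current slot and the next layer, at most $\chi$ choices of the next slot share the endpoint variable. Each of the at most $n$ other choices agrees with probability $1/m$. The connection probability is therefore at most

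$$nq\sum_{l\ge H-1}\xi^{\,l-1},\qquad\xi=2q\Big(\chi+\frac nm\Big)\le\max\Big\{4q\chi,\frac{4nq}m\Big\}\le\frac12.$$

By (3), both $nq(4q\chi)^{H-2}$ and $nq(4nq/m)^{H-2}$ are at most $1/200$. So the connection probability is at most $2nq\,\xi^{H-2}\le0.01$.

Together with Step 1, this gives $D_{\rm TV}(\mathbb P_+,\mathbb P_-)\le0.11$. Lemma 10 completes the proof. ∎

## C Proofs in Section 5

*Proof of Lemma 4.* For $f\in\mathcal F$ and $g\in\mathcal F\cup\mathcal G$, put

$$X=(g(s,a)-r-f(s'))^2-(\mathcal Tf(s,a)-r-f(s'))^2.$$

Then $\mathbb EX=\mathbb E_\mu(g-\mathcal Tf)^2$, $|X|\le4H^2$ and $\mathbb EX^2\le16H^2\,\mathbb EX$. By Bernstein's inequality and a union bound, with probability at least $15/16$ all pairs satisfy

$$\mathcal L(g,f)-\mathcal L(\mathcal Tf,f)\ge\tfrac12\mathbb E_\mu(g-\mathcal Tf)^2-\epsilon_{\rm stat}.$$

Taking $f=Q^\star$ gives the first claim. Taking $g=f\in\mathcal F_{\rm conf}$ and using $\mathcal Tf\in\mathcal G$ gives the second. ∎

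*Proof of Theorem 5.* Work on the event of Lemma 4. Let $\|\cdot\|_h$ be the $L_2$ norm at step $h$ under $\pi^\star$. For $f\in\mathcal F_{\rm conf}$, define $e_f(s)=(V^\star(s)-f(s,\pi^\star(s)))_+$. Since $f(s')\ge f(s',\pi^\star(s'))$,

$$e_f(s)\le|\mathcal Tf-f|(s,\pi^\star(s))+\mathbb E[e_f(s')\mid s,\pi^\star(s)].$$

Minkowski's and Jensen's inequalities give $\|e_f\|_h\le\|f-\mathcal Tf\|_h+\|e_f\|_{h+1}$. Iterating and using coverage,

$$\|e_f\|_h^2\le H\sum_{l=1}^H\|f-\mathcal Tf\|_l^2\le4H^2C\epsilon_{\rm stat}.$$

If $\hat\pi(s)\ne\pi^\star(s)$, then

$$\min_{f\in\mathcal F_{\rm conf}}f(s,\pi^\star(s))\le\min_{f\in\mathcal F_{\rm conf}}f(s,\hat\pi(s))\le Q^\star(s,\hat\pi(s))\le V^\star(s)-\Delta.$$

So $e_f(s)\ge\Delta$ for some $f\in\mathcal F_{\rm conf}$. The performance difference lemma, Markov's inequality and a union bound now give

$$J(\pi^\star)-J(\hat\pi)\le H\sum_h\mathbb P^{\pi^\star}\big(\hat\pi(s_h)\ne\pi^\star(s_h)\big)\le\frac{4KH^4C\epsilon_{\rm stat}}{\Delta^2}.\qquad∎$$

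*Proof of Theorem 6.* For $f,f'\in\mathcal F$, let $J(f,f')=J_g(\pi_f)$ with $g(s)=\min\{1,f'(s,\pi_f(s))\}$. Then $J(f,Q^\star)=J(\pi_f)$. The positive gap ensures that $\pi_{Q^\star}=\pi^\star$.

Build $\mathcal F_{\rm conf}$ from $O(H^3C\log(2K)/\epsilon^2)$ samples. On the last layer, $\mathcal Tf'=R$. On the event of Lemma 4, every $f'\in\mathcal F_{\rm conf}$ therefore satisfies

$$|J(Q^\star,f')-J(\pi^\star)|\le\sqrt{4HC\epsilon_{\rm stat}}\le\epsilon/2.$$

Run the certificate for all pairs on the same $O(\log(2K))$ independent batches, and let $L(f,f')$ be the median output. By Hoeffding's inequality and a union bound, with probability at least $15/16$, all $f,f'\in\mathcal F$ satisfy

$$L(f,f')\le J(f,f'),\qquad L(Q^\star,f')\ge J(Q^\star,f')-\epsilon/2.$$

Output $\pi_{\hat f}$, where $\hat f$ maximizes $\min_{f'\in\mathcal F_{\rm conf}}L(f,f')$ over $\mathcal F$. On both events,

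$$J(\pi_{\hat f})\ge L(\hat f,Q^\star)\ge\min_{f'\in\mathcal F_{\rm conf}}L(\hat f,f')\ge\min_{f'\in\mathcal F_{\rm conf}}L(Q^\star,f')\ge J(\pi^\star)-\epsilon.\qquad∎$$

## D Proofs in Section 6

Throughout this appendix, fix $(\pi,g)$ and write $J=J_g(\pi)$ and $d=d^\pi$.

### D.1 Proof of Lemma 7

For an episode, let

$$\omega=\prod_{h<H}\frac{\mathbf 1\{a_h=\pi(s_h)\}}{\pi_b(a_h\mid s_h)},\qquad X=\omega\Big(\sum_{h<H}r_h+g(s_H)\Big).$$

Then $\mathbb EX\le J$, with equality if $C^\pi<\infty$. Put $\delta=\epsilon/5$ and $\tau=(HC)^{-1}(\delta/(HC))^{H-2}$. The stated sample size is $n=\lceil1/(\tau\delta)\rceil$. Define

$$L=\frac1{n\tau}\Big(\sum_{i=1}^n\log(1+\tau X_i)-\log4\Big).$$

**Validity.** We have $\mathbb Ee^{n\tau L}=\frac14(1+\tau\mathbb EX)^n\le\frac14e^{n\tau J}$. Markov's inequality gives $\mathbb P(L>J)\le1/4$.

**Accuracy.** Suppose $C^\pi\le C$, and let $U_h=1/\pi_b(\pi(s_h)\mid s_h)$. Coverage says that $d(s)\le Cd^{\pi_b}(s)\pi_b(\pi(s)\mid s)$. It follows that $\mathbb E^\pi U_h\le C$. Both policies start from $\rho$, so also $U_1\le C$ almost surely.

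Changing measure and using $\min\{1,t\}\le t^{1/(H-2)}$,

$$\begin{aligned}
\mathbb E[X\min\{1,\tau X\}]&\le H\,\mathbb E^\pi\min\{1,\tau H\omega\}\\
&\le H(\tau HC)^{\frac1{H-2}}\,\mathbb E^\pi\Big(\prod_{h=2}^{H-1}U_h\Big)^{\frac1{H-2}}\le HC(\tau HC)^{\frac1{H-2}}=\delta.
\end{aligned}$$

The last inequality is AM–GM.

For $t\ge0$, both $t-\log(1+t)$ and $\log^2(1+t)$ are at most $t\min\{1,t\}$. Hence $Y=\tau^{-1}\log(1+\tau X)$ has mean at least $J-\delta$ and variance at most $\delta/\tau$. Its sample mean has variance at most $\delta^2$. By Chebyshev's inequality, with probability at least $3/4$,

$$L\ge J-3\delta-\delta\log4\ge J-\epsilon.\qquad∎$$

### D.2 A certificate from estimated occupancies

We analyze a sample of $\mathsf{Poi}(n)$ transitions. It can be drawn from $100n$ samples except with probability $0.01$.

For $s\notin\mathcal S_H$, let $N_s$ count the samples at $(s,\pi(s))$. Then $N_s\sim\mathsf{Poi}(\lambda_s)$ with $\lambda_s=n\mu(s,\pi(s))$, and the data at different states are independent. If $C^\pi\le C$, then

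$$d(s)\le\zeta\lambda_s,\qquad\zeta=HC/n.\tag{4}$$

For a function $u(r,s')$, let $P_su$ be its mean given $(s,\pi(s))$. Choose multipliers $\gamma_s(j)$ with $\gamma_s(0)=0$. Let $\hat P_su$ be $\gamma_s(N_s)$ times the sample average of $u$ at $(s,\pi(s))$, or zero if $N_s=0$. Suppose deterministic numbers $\phi_s\in[0,1]$ and $v_s\ge0$ satisfy

$$\mathbb E\hat P_su=\phi_sP_su,\qquad\operatorname{Var}(\hat P_su)\le v_sP_s(u^2)\qquad\text{for all }u.\tag{5}$$

Set $\hat d=\rho$ on layer 1, and $\hat d(s')=\sum_{s\in\mathcal S_h}\hat d(s)\hat P_s\mathbf 1_{s'}$ on layer $h+1$. These numbers may be negative. On layer $h$, they depend only on data from earlier layers. Define

$$\hat J=\sum_{s\notin\mathcal S_H}\hat d(s)\hat P_sr+\sum_{s\in\mathcal S_H}\hat d(s)g(s),\qquad
\Lambda_h=\sum_{s\in\mathcal S_h}v_s\hat d(s)^2,\qquad\Lambda=\sum_{h<H}\Lambda_h.$$

**Lemma 12.** *Let $\bar\Lambda\ge0$ satisfy $\mathbb P(\bar\Lambda\ge\Lambda)\ge0.99$, and put $L=\hat J-5H^2\sqrt{\bar\Lambda}$. For every deterministic $\pi$, with probability at least $0.88$,*

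$$0\le J-L\le H\sum_{s\notin\mathcal S_H}d(s)(1-\phi_s)+40H^2\sqrt{\mathbb E\bar\Lambda}.\tag{6}$$

*Moreover,*

$$\mathbb E\Lambda\le H\max_{s\notin\mathcal S_H}\{d(s)v_s\}\cdot\mathbb E^\pi\prod_{h=2}^{H-1}(1+v_{s_h}).\tag{7}$$

*Proof.* Consider the process that stops with probability $1-\phi_s$ on arriving at $s\notin\mathcal S_H$. Its value function satisfies $\tilde V=g$ on the last layer and $\tilde V(s)=\phi_sP_s(r+\tilde V)$ elsewhere. Rewards are nonnegative, so its value $\tilde J$ obeys

$$0\le J-\tilde J\le H\sum_{s\notin\mathcal S_H}d(s)(1-\phi_s).$$

The definition of $\hat d$ gives the telescoping identity

$$\hat J-\tilde J=\sum_{h<H}D_h,\qquad D_h=\sum_{s\in\mathcal S_h}\hat d(s)\big(\hat P_s(r+\tilde V)-\tilde V(s)\big).$$

Given the data from earlier layers, $D_h$ has mean zero and variance at most $H^2\Lambda_h$. By conditional Chebyshev, $|D_h|\le5H^{3/2}\sqrt{\Lambda_h}$ except with probability $1/(25H)$. A union bound and Cauchy–Schwarz give $|\hat J-\tilde J|\le5H^2\sqrt\Lambda$ with probability at least $0.96$.

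Also, $\Lambda\le\bar\Lambda\le16\,\mathbb E\bar\Lambda$ except with probability $0.01+1/16$. These facts imply (6).

To prove (7), define $b=0$ on layer 1, and on layer $h+1$ let

$$b(s')=\sum_{s\in\mathcal S_h}\big[(1+v_s)b(s)+v_sd(s)^2\big]P(s'\mid s,\pi(s)).$$

We claim that, for every function $u$ on $\mathcal S_h$,

$$\operatorname{Var}\Big(\sum_{s\in\mathcal S_h}\hat d(s)u(s)\Big)\le\sum_{s\in\mathcal S_h}b(s)u(s)^2.$$

This is immediate for $h=1$. Suppose it holds on layer $h$. By (5), $0\le\mathbb E\hat d(s)\le d(s)$, so $\mathbb E\hat d(s)^2\le d(s)^2+b(s)$. For $u$ on layer $h+1$, the law of total variance gives

$$\operatorname{Var}\Big(\sum_{s\in\mathcal S_h}\hat d(s)\hat P_su\Big)\le\sum_{s\in\mathcal S_h}\Big[b(s)(\phi_sP_su)^2+v_s\big(d(s)^2+b(s)\big)P_s(u^2)\Big].$$

By Jensen's inequality, the right side is at most $\sum_{s'}b(s')u(s')^2$. This proves the claim.

It follows that

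$$\mathbb E\Lambda_h\le\sum_{s\in\mathcal S_h}v_s\big(d(s)^2+b(s)\big)=\sum_{s\in\mathcal S_{h+1}}b(s)-\sum_{s\in\mathcal S_h}b(s).$$

Summing over $h$ and unrolling the recursion for $b$,

$$\mathbb E\Lambda\le\sum_{s\in\mathcal S_H}b(s)=\sum_{l<H}\mathbb E^\pi\Big[d(s_l)v_{s_l}\prod_{l<h<H}(1+v_{s_h})\Big],$$

which implies (7). ∎

The left inequality in (6) gives validity without any coverage assumption. It remains to choose multipliers and a computable $\bar\Lambda$, and to bound the right side under (4).

### D.3 Proof of Lemma 8

Here $\lambda_s$ is known. Put $\Psi=S^{1-1/(H-1)}$ and $\vartheta=HS^{-1/(H-1)}$.

If $\lambda_s<\vartheta$, let $\gamma_s\equiv0$ and $\phi_s=v_s=0$. Otherwise let $\gamma_s(j)=j/\lambda_s$. Then $\hat P_su$ is a compound Poisson sum divided by $\lambda_s$, so (5) holds with $\phi_s=1$ and $v_s=1/\lambda_s$. We take $\bar\Lambda=\Lambda$, which is computable.

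Under (4), the first term in (6) is at most $H\zeta S\vartheta=H^2\zeta\Psi$. Also $d(s)v_s\le\zeta$ and $v_s\le1/\vartheta$. Expanding the product one factor at a time,

$$\mathbb E^\pi\prod_{h=2}^{H-1}(1+v_{s_h})\le1+\Big(1+\frac1\vartheta\Big)^{H-3}\sum_{s\notin\mathcal S_H}d(s)v_s\le1+e\,\zeta\Psi^2.$$

The last step uses $1+1/\vartheta\le(1+1/H)S^{1/(H-1)}$ and $S^{1+(H-3)/(H-1)}=\Psi^2$.

By (7), the right side of (6) is $O(H^{5/2}(\sqrt\zeta+\zeta\Psi))$. This is at most $\epsilon$ for some $n=O(H^4C\Psi/\epsilon+H^6C/\epsilon^2)$. ∎

### D.4 Proof of Lemma 9

For an integer $k\ge1$, consider the normalized Laguerre polynomial

$$\ell(\lambda)=\sum_{j=0}^{k-1}\binom{k-1}j\frac{(-\lambda)^j}{(j+1)!},\qquad\text{and write}\quad\ell(\lambda)^2=\sum_jc_j\lambda^j.$$

The first bound below is classical. We include a proof for completeness.

**Lemma 13.** *For $\lambda\ge0$, we have $e^{-\lambda}\ell(\lambda)^2\le\min\{1,1/(k\lambda)\}$. For all $j$, we have $j!\,|c_j|\le9^{k-1}$.*

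*Proof.* Let $Z$ be standard normal. The Hermite polynomials satisfy $\sum_j\mathrm{He}_j(Z)a^j/j!=e^{aZ-a^2/2}$ and $\mathbb E\,\mathrm{He}_j(Z)^2=j!$. Compare the coefficients of $a^kb^{k-1}$ in

$$\mathbb E\big[e^{aZ-a^2/2}e^{bZ-b^2/2}e^{i\sqrt\lambda Z}\big]=e^{-\lambda/2}e^{ab+i\sqrt\lambda(a+b)}.$$

This gives

$$\mathbb E\big[\mathrm{He}_k(Z)\mathrm{He}_{k-1}(Z)e^{i\sqrt\lambda Z}\big]=i\,k!\sqrt\lambda\,e^{-\lambda/2}\ell(\lambda).$$

By Cauchy–Schwarz, $\lambda e^{-\lambda}\ell(\lambda)^2\le1/k$. This proves the first claim for $\lambda\ge1/k$. For $\lambda<1/k$, the terms of $\ell$ alternate and decrease in magnitude, so $0\le\ell(\lambda)\le1$.

For the second claim,

$$j!\,|c_j|\le\sum_{a+b=j}\binom{k-1}a\binom{k-1}b\binom ja\le2^j\binom{2k-2}j\le3^{2k-2}.\qquad∎$$

**Multipliers.** Use $\gamma(j)=1-j!\,c_j$ at every state. Then $\gamma(0)=0$, and $\gamma(j)=1$ for $j>2k-2$. By Lemma 13,

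$$\phi_s=\mathbb E\gamma(N_s)=1-e^{-\lambda_s}\ell(\lambda_s)^2\in[0,1].$$

Conditioning on $N_s$ gives

$$\operatorname{Var}(\hat P_su)\le\mathbb E\Big[(1-\gamma(N_s))^2+\frac{\gamma(N_s)^2}{\max\{N_s,1\}}\Big]P_s(u^2).$$

The expression in brackets is at most $(2k+8)81^{k-1}/(1+N_s)$. In addition,

$$\mathbb E\frac1{1+N_s}\le\min\Big\{1,\frac1{\lambda_s}\Big\}\le\frac2{1+\lambda_s}.\tag{8}$$

So (5) holds with $v_s=A/(1+\lambda_s)$, where $A=200^k$.

**A computable penalty.** Let $\iota=1+\log(100S)$ and

$$\bar\Lambda=A\iota\sum_{s\notin\mathcal S_H}\frac{\hat d(s)^2}{1+N_s}.$$

Since $\mathbb Ee^{N_s}\le e^{2\lambda_s}$, we have $\mathbb P(N_s\ge2\lambda_s+t)\le e^{-t}$. With probability at least $0.99$, every state therefore satisfies $1+N_s\le\iota(1+\lambda_s)$, and then $\bar\Lambda\ge\Lambda$. The count $N_s$ is independent of $\hat d(s)$, so (8) gives $\mathbb E\bar\Lambda\le2\iota\,\mathbb E\Lambda$.

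**Accuracy.** Choose $k=\lceil\log S/(24H)\rceil$. Under (4), Lemma 13 bounds the first term in (6) by

$$\frac{H\zeta S}k\le\frac{24H^3CS}{n\log S}.$$

Also $d(s)v_s\le A\zeta$ and $v_s\le A$. By (7),

$$\mathbb E\Lambda\le H\zeta(1+A)^{H-1}\le H\zeta e^{6kH}\le H\zeta e^{6H}S^{1/4}.$$

Since $\iota S^{1/4}=O(S^{1/3})$, the second term in (6) is at most $e^{O(H)}\sqrt{CS^{1/3}/n}$. The stated sample size makes each term at most $\epsilon/2$. ∎

## E Limitations and Future Work

Theorem 1 is sharp in $S$, $C$, $\epsilon$ and $\Delta$, including the way the exponents depend on $H$. We have not optimized the multiplicative factors in $H$ and $K$. The certificate bounds are logarithmic in $K$, but Theorem 5 pays $K\log K$, so the gap bound of [LSW26] remains better for large classes.

The matching result assumes $S\ge\epsilon^{-2}$ and unique optimal actions, although the gap may be arbitrarily small. We also leave open the exact rate when $\pi_b$ is known but its state distribution is not. Theorems 3 and 5 and Lemmas 7 and 9 apply to that case, but the resulting bounds do not match for every $S$.
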